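# MARS Without a Lyapunov Function: A Short Proof of Convergence under γ-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS (Yuan et al., 2025) multiplies the correction term of momentum-based variance reduction (MVR) by a coefficient $\gamma$. Shulgin et al. (2026) used a Lyapunov function to bound its gradient complexity for every fixed $\gamma$. We give a shorter proof of their theorem, with the same assumptions, parameters and range of $\gamma$. We treat a whole run as a single vector in an inner product space. Convexity of the squared norm bounds $\|g-\nabla f\|^2$, smoothness bounds $2\langle g,\nabla f\rangle$, and the theorem follows by adding the two bounds. No potential function or auxiliary parameter has to be chosen. As a by-product, we show that for fixed $\gamma\in(0,1]$, rescaling the initial estimator allows a larger stepsize and removes the $\epsilon^{-4}$ term from the complexity.

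## 1. Introduction

Training a neural network is commonly modeled as the problem

$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

in which $f$ is smooth, need not be convex, and is accessible only through sampled gradients $\nabla f_\xi$. The cost of a method is the number of sampled gradients it uses to find a point with $\mathbb E\|\nabla f(x)\|^2=\mathcal O(\epsilon^2)$. For Stochastic Gradient Descent (SGD), this cost is $\mathcal O(\epsilon^{-4})$ (Ghadimi & Lan, 2013).

### 1.1. Variance Reduction

MVR, also called STORM (Cutkosky & Orabona, 2019), corrects the momentum vector with the difference of two gradients that share a sample. Under mean-square smoothness, this lowers the cost to order $\epsilon^{-3}$, which is optimal (Arjevani et al., 2023).

### 1.2. MARS

MARS gives the correction a weight $\gamma$, as in Algorithm 1. The values $\gamma=0$ and $\gamma=1$ give SGD with momentum and MVR, respectively.

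---

**Algorithm 1** MARS

**Input:** $\eta>0$, $\beta\in(0,1]$, $\gamma\in\mathbb R$, a horizon $T\ge1$, a point $x_0$ and an estimator $g_0$.

For $t=1,\dots,T$, set $x_t=x_{t-1}-\eta g_{t-1}$, draw a fresh independent sample $\xi_t$, and set

$$g_t=(1-\beta)\Big(g_{t-1}+\gamma\big[\nabla f_{\xi_t}(x_t)-\nabla f_{\xi_t}(x_{t-1})\big]\Big)+\beta\nabla f_{\xi_t}(x_t).\tag{2}$$

**Output:** $\hat x_T=x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$ and independent of the run.

---

### 1.3. The Existing Analysis of MARS

The main theorem of Shulgin et al. (2026) gives an explicit complexity bound for Algorithm 1. To our knowledge, their Appendices C and D.1 contain its only earlier proof.

That proof works one iteration at a time. The bias caused by $\gamma\ne1$ is controlled by the Cauchy–Schwarz inequality and by Young's inequality with a free parameter. The value chosen for this parameter is undefined at $\beta=1$, so that case is handled separately. A Lyapunov function with a second free parameter then couples the estimation error to the objective. Finally, an auxiliary stepsize lemma gives the remaining coefficient the required sign.

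## 2. Contributions

- **A short proof of the full theorem.** We prove Theorem 1 by adding two inequalities. The proof, in Appendix A, covers all $\gamma\in\mathbb R$ and $\beta\in(0,1]$ at once. It uses no Lyapunov function, no free parameter and no lemma from the earlier analysis.

- **A by-product for fixed $\gamma>0$.** Replacing one of the two inequalities gives $\mathcal O(\epsilon^{-3})$ complexity for every fixed $\gamma\in(0,1]$, provided $g_0$ is rescaled (Section 6.2). Theorem 1 does not depend on this result.

## 3. Related Works

**Analyses of MVR and MARS.** The theorem, the $\gamma$-similarity condition, the error recursion and the moment bounds (11) below come from Shulgin et al. (2026). The recursion for $\gamma=1$ goes back to Cutkosky & Orabona (2019). Jiang et al. (2026) recently simplified the analysis of that case, still by means of a potential function. Chayti & Jaggi (2026) treat MARS scaling with steps given by a linear minimization oracle, which is a different algorithm.

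**Moving averages.** Bounding the error of a moving average through its conditional mean and convexity is a known device in compositional optimization (Wang et al., 2017; Ghadimi et al., 2020). Levy et al. (2021) bound the cumulative error of MVR separately from the descent estimate. Using the squared step length in the descent inequality to absorb the error is familiar from PAGE (Li et al., 2021).

**Trajectories as vectors.** Combining quadratic inequalities between whole signals is the small-gain method of Zames (1966). Lessard et al. (2016) use related ideas in optimization. The change of variable behind Section 6.2 is a discrete form of the one used for Hessian-driven damping (Alvarez et al., 2002). Zhu et al. (2026, Remark 6) rewrite single-gradient MARS in a similar way.

## 4. Notations and Assumptions

### 4.1. Notations

The norm on $\mathbb R^n$ is Euclidean, and $x_0$ is deterministic. We abbreviate

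$$q=1-\beta,\qquad p_t=\nabla f(x_t),\qquad e_t=g_t-p_t,\qquad \Delta=f(x_0)-\inf f.$$

For sequences $u=(u_0,\dots,u_{T-1})$ and $v=(v_0,\dots,v_{T-1})$ of square-integrable random vectors, let

$$\langle u,v\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle u_t,v_t\rangle,\qquad \|u\|_T^2=\langle u,u\rangle_T.$$

The quantity to be bounded is then $\mathbb E\|\nabla f(\hat x_T)\|^2=\|p\|_T^2$. We write $Su=(0,u_0,\dots,u_{T-2})$ for the delayed sequence, and note that $\|Su\|_T\le\|u\|_T$.

### 4.2. Assumptions

**Assumption 1** (Smoothness). We have $\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz for some $L>0$.

Integrating the gradient along a segment gives the usual consequence

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{3}$$

**Assumption 2** (Stochastic gradients). At every $x$, we have $\mathbb E_\xi\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

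## 5. Similarity

Put $d_\xi(x,y)=\nabla f_\xi(x)-\nabla f_\xi(y)$ and $d(x,y)=\nabla f(x)-\nabla f(y)$.

**Definition 1** ($\gamma$-similarity; Shulgin et al., 2026). Let $\delta_\gamma\ge0$ be the least constant such that

$$\mathbb E_\xi\|\gamma d_\xi(x,y)-d(x,y)\|^2\le\delta_\gamma^2\|x-y\|^2\qquad\text{for all }x,y.\tag{4}$$

As in the original theorem, $\delta_\gamma$ is taken to be finite. We need no property of it beyond (4).

## 6. Convergence of MARS

The stepsize is expressed through the constant

$$a=\frac{(1-\beta)^3(\gamma-1)^2L^2}{\beta^2}+\frac{2(1-\beta)^2\delta_\gamma^2}{\beta}.\tag{5}$$

**Theorem 1** (Shulgin et al., 2026, Theorem 1). *Let Assumptions 1 and 2 hold, and fix $\gamma\in\mathbb R$ and $\epsilon>0$. Run Algorithm 1 with*

$$\beta=\min\Big\{1,\frac{\epsilon^2}{\sigma^2}\Big\},\qquad \eta=\frac1{L+\sqrt a},\qquad T\ge\frac{2\Delta}{\eta\epsilon^2}+\frac{\sigma^2}{\epsilon^2},$$

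*where $\beta=1$ if $\sigma=0$. Let $g_0$ be the average of $B_{\rm init}=\lceil1/\beta\rceil$ independent stochastic gradients at $x_0$. Then*

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le3\epsilon^2.$$

*For the smallest admissible $T$, the number of stochastic gradients used is at most*

$$3+\frac{3\sigma^2}{\epsilon^2}+\frac{4L\Delta}{\epsilon^2}+\frac{4\sqrt2\,\delta_\gamma\Delta\sigma}{\epsilon^3}+\frac{4|\gamma-1|L\Delta\sigma^2}{\epsilon^4}.\tag{6}$$

Expression (6) is the original complexity bound with its constants and rounding made explicit. The original statement has $4\epsilon^2$ in place of $3\epsilon^2$, although its estimates also yield the smaller constant.

### 6.1. Comparison to the Existing Proof

Appendix A establishes the two inequalities

$$\|g-p\|_T^2\le a\eta^2\|g\|_T^2+2\beta\sigma^2+\frac{\mathbb E\|e_0\|^2}{\beta T},\tag{7}$$

$$2\langle g,p\rangle_T\le L\eta\|g\|_T^2+\frac{2\Delta}{\eta T}.\tag{8}$$

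Their left-hand sides add up to $\|g\|_T^2+\|p\|_T^2$. When $L\eta+a\eta^2\le1$, the terms in $\|g\|_T^2$ can be dropped, leaving

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{2\Delta}{\eta T}+\frac{\mathbb E\|e_0\|^2}{\beta T}+2\beta\sigma^2.\tag{9}$$

This also recovers the general finite-horizon bound of Shulgin et al. (2026, Theorem 2), from which they derive their horizon-dependent rates.

Both proofs are elementary, and both start from the error recursion and from (3). They differ in what has to be built afterwards. First, the error and its delayed copy are measured here in the same norm. The recursion therefore bounds $\|e\|_T$ directly, and no Lyapunov function is needed to carry the error between iterations. Second, the bias is handled by one use of convexity with the algorithm's own weights $1-\beta$ and $\beta$. This removes the tuned Young parameter and the exception at $\beta=1$. Third, the stepsize condition can be read off from the sum of (7) and (8).

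### 6.2. Removing the $\epsilon^{-4}$ Term

The last term of (6) comes from the first term of (5). That term disappears if we follow $g-cp$, for a suitable constant $c$, instead of $g-p$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\gamma,\beta\in(0,1]$. Put $c=\beta+(1-\beta)\gamma$ and $a_0=2(1-\beta)^2\delta_\gamma^2/\beta$. Let $g_0$ be $c$ times the average of $\lceil1/\beta\rceil$ independent stochastic gradients at $x_0$. If $0<\eta\le1/(L+\sqrt{a_0})$, then Algorithm 1 satisfies*

$$\gamma\,\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{2\Delta}{\eta T}+\frac{\sigma^2}{T}+2\beta\sigma^2.$$

The proof is in Appendix B. Choosing the parameters as in Theorem 1, with $a_0$ in place of $a$ and $\gamma\epsilon^2$ in place of $\epsilon^2$, gives $\mathbb E\|\nabla f(\hat x_T)\|^2\le3\epsilon^2$ at cost

$$\mathcal O\Big(1+\frac{\sigma^2+L\Delta}{\gamma\epsilon^2}+\frac{\delta_\gamma\Delta\sigma}{\gamma^{3/2}\epsilon^3}\Big).$$

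This bound degenerates as $\gamma\to0$ and uses a different initialization, so it does not replace Theorem 1.

## 7. Conclusion

The convergence theorem for fixed-$\gamma$ MARS follows from two quadratic inequalities between the sequence of estimators and the sequence of true gradients. Stating them for the whole run removes the Lyapunov function and the auxiliary parameters, with no loss in constants or generality.

## References

Alvarez, F., Attouch, H., Bolte, J., and Redont, P. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Chayti, E. M. and Jaggi, M. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

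Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 2020.

Jiang, W., Wang, Y., Yang, W., Yan, R., Zhang, L., and Li, Z. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Levy, K. Y., Kavis, A., and Cevher, V. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Shulgin, E., Gadaev, T., Khirirat, S., and Richtárik, P. Understanding MARS: When scaling momentum correction provably helps. *ICML*, 2026.

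Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.

Yuan, H., Liu, Y., Wu, S., Zhou, X., and Gu, Q. MARS: Unleashing the power of variance reduction for training large models. *ICML*, 2025.

Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

Zhu, S., Hu, R., Wang, M., Sun, M., Wang, X., Yuan, K., and Wen, Z. Accelerating LLM pre-training through flat-direction dynamics enhancement. arXiv:2602.22681, 2026.

## A. Proof of Theorem 1

Steps 1 and 2 hold for any $\gamma\in\mathbb R$, $\beta\in(0,1]$, $0<\eta\le1/(L+\sqrt a)$ and square-integrable $g_0$.

**Step 1) Error inequality.** Write $e=qSe+w$. Then $w_0=e_0$, and for $t\ge1$ the update (2) gives

$$w_t=q\big[\gamma d_{\xi_t}(x_t,x_{t-1})-d(x_t,x_{t-1})\big]+\beta\big[\nabla f_{\xi_t}(x_t)-p_t\big].\tag{10}$$

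The past $(g_0,\xi_1,\dots,\xi_{t-1})$ determines $x_{t-1}$, $x_t$ and $e_{t-1}$. Given this past, $w_t$ has mean $b_t=q(\gamma-1)(p_t-p_{t-1})$. Setting $b_0=0$, we therefore have $\langle Se,w\rangle_T=\langle Se,b\rangle_T$.

Since $x_t-x_{t-1}=-\eta g_{t-1}$, the two assumptions, (4) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ give, for $t\ge1$,

$$\|b_t\|^2\le q^2(\gamma-1)^2L^2\eta^2\|g_{t-1}\|^2,\qquad \mathbb E\|w_t\|^2\le2q^2\delta_\gamma^2\eta^2\,\mathbb E\|g_{t-1}\|^2+2\beta^2\sigma^2.\tag{11}$$

By induction on $t$, these bounds and the Lipschitz continuity of $\nabla f$ also show that all the vectors involved are square integrable.

Now use $\langle Se,w\rangle_T=\langle Se,b\rangle_T$, and apply convexity of $\|\cdot\|_T^2$ to the average $q\,Se+\beta\,(b/\beta)$:

$$\|e\|_T^2=\|qSe+b\|_T^2-\|b\|_T^2+\|w\|_T^2\le q\|e\|_T^2+\Big(\frac1\beta-1\Big)\|b\|_T^2+\|w\|_T^2.$$

Subtract $q\|e\|_T^2$, divide by $\beta$, and insert (11) and (5):

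$$\|e\|_T^2\le\frac q{\beta^2}\|b\|_T^2+\frac1\beta\|w\|_T^2\le a\eta^2\|g\|_T^2+2\beta\sigma^2+\frac{\mathbb E\|e_0\|^2}{\beta T}.$$

This is (7).

**Step 2) Adding the descent inequality.** By (3),

$$2\langle g_t,p_t\rangle\le L\eta\|g_t\|^2+\frac2\eta\big(f(x_t)-f(x_{t+1})\big).$$

Averaging over $t=0,\dots,T-1$, using $f(x_0)-f(x_T)\le\Delta$ and taking expectations gives (8). The sum of (7) and (8) is

$$\|p\|_T^2+(1-L\eta-a\eta^2)\|g\|_T^2\le\frac{2\Delta}{\eta T}+\frac{\mathbb E\|e_0\|^2}{\beta T}+2\beta\sigma^2.$$

Since $\sqrt a\,\eta\le1$, we have $L\eta+a\eta^2\le(L+\sqrt a)\eta\le1$, and (9) follows.

**Step 3) Parameter choices.** The initial batch gives $\mathbb E\|e_0\|^2\le\sigma^2/B_{\rm init}\le\beta\sigma^2$, and the choice of $\beta$ gives $\beta\sigma^2\le\epsilon^2$. Hence (9) yields

$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac1T\Big(\frac{2\Delta}\eta+\sigma^2\Big)+2\epsilon^2\le3\epsilon^2.$$

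For the smallest admissible $T$, the number of stochastic gradients is at most

$$B_{\rm init}+2T\le3+\frac{3\sigma^2}{\epsilon^2}+\frac{4\Delta(L+\sqrt a)}{\epsilon^2}.$$

Either $\beta=1$ and $a=0$, or $\beta=\epsilon^2/\sigma^2$. In both cases (5) gives $\sqrt a\le|\gamma-1|L\sigma^2/\epsilon^2+\sqrt2\,\delta_\gamma\sigma/\epsilon$, which proves (6). $\square$

## B. Proof of Proposition 1

The derivations of (8), (10) and (11) did not use the stepsize restriction, so all three remain valid here.

Let $h=g-cp=e+(1-c)p$. Put $m_0=h_0$ and $m_t=w_t-b_t$ for $t\ge1$. Because $b_t=-(1-c)(p_t-p_{t-1})$, the recursion $e_t=qe_{t-1}+b_t+m_t$ becomes

$$h=S(h-\beta e)+m.$$

The two summands are orthogonal, since $m_t$ has conditional mean zero for $t\ge1$. Thus $\|h\|_T^2\le\|h-\beta e\|_T^2+\|m\|_T^2$. We also have $\mathbb E\|m_0\|^2\le c^2\beta\sigma^2\le\beta\sigma^2$, and $\mathbb E\|m_t\|^2\le\mathbb E\|w_t\|^2$ for $t\ge1$. Expanding the square and using (11) gives

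$$\langle2h-\beta e,e\rangle_T\le\frac{\|m\|_T^2}{\beta}\le R:=a_0\eta^2\|g\|_T^2+2\beta\sigma^2+\frac{\sigma^2}T.$$

Here $2h-\beta e=(2-\beta)(g-\rho p)$, where $\rho=\frac{\beta+2q\gamma}{\beta+2q}\in[\gamma,1]$. As $2-\beta\ge1$ and $R\ge0$, it follows that

$$\|g\|_T^2-(1+\rho)\langle g,p\rangle_T+\rho\|p\|_T^2\le R.$$

The right-hand side of (8) is nonnegative and $0<1+\rho\le2$, so

$$(1+\rho)\langle g,p\rangle_T\le L\eta\|g\|_T^2+\frac{2\Delta}{\eta T}.$$

Adding the last two inequalities, and using $L\eta+a_0\eta^2\le1$ and $\rho\ge\gamma$, completes the proof. $\square$
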